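# Lower bounds for the multipliers in limiting ε-subgradient conditions for smooth constrained best approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

The best approximation from $C\cap\{z:-g(z)\in S\}$ in a Hilbert space can be certified, to any tolerance $t>0$, by ε-subgradients and a multiplier in the dual cone of $S$. We study how slowly these multipliers can grow when no exact multiplier exists. We assume that, at the best approximation, $g$ has a finite-rank derivative with quadratic remainder and $C$ is polyhedral up to second order.

Growth of order at least $1/t$ is then unavoidable if and only if $S+\mathbb Rb$ is closed for every $b\in S$. For the $r\times r$ positive semidefinite cone the sharp bound is $t^{-1/(2^r-1)}$. The growth can be arbitrarily slow if $S$ has empty relative interior, or is normal with a closed span that is not an Asplund space. For the cone over a planar convex body, a divergent lower bound exists if and only if the corners of the body form a scattered set.

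*MSC:* 41A65; 41A29; 90C25; 46B40

*Keywords:* Constrained best approximation; ε-subgradients; Approximate multipliers; Lower bounds; Asymptotes of convex cones

## 1. Introduction

A limiting dual condition dispenses with constraint qualifications at the price of unbounded multipliers. In this paper we ask how low that price can be, and show that for smooth constraints the answer is determined by the constraint cone.

Let $C$ be a closed convex subset of a Hilbert space $X$, let $S$ be a closed convex cone in a Banach space $Y$, and let $g:X\to Y$ be continuous and $S$-convex. Jeyakumar and Mohebi [7, Theorem 4.1] characterized the best approximation from

$$K:=C\cap\{z\in X:-g(z)\in S\}$$

by nets of multipliers and ε-subgradients, with no assumption on the interior of $S$. Related conditions appear in [2,6,16]. In their Example 4.1, where $S=\mathbb R_+$, errors of order $t$ are achieved by multipliers of order $1/t$.

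Quantitative work on such degenerate problems has concentrated on error bounds [1,11,15,17], which limit the growth of multipliers from above. In the other direction, it is known that exact multipliers may fail to exist, even for projection onto a spectrahedron [5]. We seek lower bounds that hold *whenever* they fail to exist, and we know of no earlier classification of cones by such bounds. Our lower bounds assume that, at the best approximation, $g$ has a finite-rank derivative with quadratic remainder and $C$ is polyhedral up to second order (Definition 2.2).

First, we ask whether there is any divergent lower bound depending, up to a constant factor, only on $S$. There is none if $S$ has empty relative interior, if $S$ is normal and its closed span is not Asplund, or if $S$ is the positive cone of an infinite-dimensional Banach lattice. In these cases linear constraints in at most three variables produce arbitrarily slow growth. For finite-dimensional cones we give a necessary and sufficient condition. For the cone over a planar convex body, it says that the set of corners is scattered.

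Second, we determine sharp bounds. The order $1/t$ seen in [7] is a lower bound exactly when all the cones $S+\mathbb Rb$, $b\in S$, are closed. The sharp order is $t^{-1/3}$ for a Lorentz cone of dimension at least three, and $t^{-1/(2^r-1)}$ for the $r\times r$ semidefinite cone. Every power $t^{-\theta}$ with $0<\theta<1$ is sharp for some three-dimensional cone. All the extremal problems have $C=X$, so assuming the strong conical hull intersection property does not improve these bounds.

The proofs pass through asymptotes of the dual cone. Asymptotes go back to Klee [9], and are known in conic programming as weakly infeasible systems [12]. Their relation to polyhedrality in finite dimensions is due to Mirkil [13] and Klee [8]. Our semidefinite result uses Sturm's error bound and adapts his example [15].

Section 2 contains the definitions. Section 3 compares multipliers with approximate solutions of linear systems. Section 4 treats the existence of lower bounds, and Section 5 gives the sharp bounds and examples.

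## 2. Preliminaries

All spaces are real, and we identify $X$ with its dual. Put

$$S^\oplus=\{\lambda\in Y^*:\lambda\ge0\text{ on }S\},\qquad W^\ominus=\{v\in X:\langle v,w\rangle\le0\ \ \forall w\in W\}\quad(W\subset X).$$

The map $g$ is $S$-convex when $\lambda g:=\lambda\circ g$ is convex for every $\lambda\in S^\oplus$. We write $\delta_C$ for the indicator function of $C$, $P_K$ for the metric projection onto $K$, and

$$\partial_tf(x_0)=\{v:\langle v,z-x_0\rangle\le f(z)-f(x_0)+t\ \ \forall z\in X\}.$$

The symbols $\lesssim$, $\gtrsim$, $\asymp$ refer to small $t$ or large $R$. Their constants may depend on the data, but not on $t$ or $R$.

A *problem over $S$* consists of $X,C,g$ as above, with $K\neq\emptyset$, and a point $x\in X$. We always put $x_0=P_K(x)$.

**Definition 2.1.** For $t\ge0$, a *$t$-certificate* is a triple $(\lambda,x^*,y^*)$ with $\lambda\in S^\oplus$ and

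$$x^*\in\partial_t(\lambda g)(x_0),\quad y^*\in\partial_t\delta_C(x_0),\quad |(\lambda g)(x_0)|\le t,\quad \|x-x_0-x^*-y^*\|\le t.$$

Let $\Lambda(t)$ be the infimum of $\|\lambda\|$ over all $t$-certificates. The problem is *singular* if it has no $0$-certificate.

For $t>0$, the sums $x^*+y^*$ allowed by the first three conditions form a convex set. By [7, Theorem 4.1], its weak closure contains $x-x_0$. So does its norm closure, and hence $\Lambda(t)<\infty$. In the notation of [7], singularity means that $x_0=P_C(x-l)$ holds for no $l\in M(x_0)$.

**Definition 2.2.** A problem is *admissible* if the following two conditions hold.

(A1) $g(x_0+z)=g(x_0)+Gz+O(\|z\|^2)$ as $z\to0$, where $G:X\to Y$ is a bounded linear map of finite rank.

(A2) The cone $N=(C-x_0)^\ominus$ is finitely generated, and $\operatorname{dist}(x_0+sv,C)=O(s^2)$ as $s\downarrow0$ for each $v\in N^\ominus$.

Condition (A1) holds if $g$ is $C^2$ near $x_0$ and one of $X,Y$ is finite-dimensional. Condition (A2) holds if $C$ is $X$, a ball, or a finite intersection of closed half-spaces.

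**Definition 2.3.** A *gauge* is a function $\varphi:(0,1)\to(0,\infty)$ with $\varphi(t)\to\infty$ as $t\downarrow0$. It is a *rate for $S$* if $\Lambda\gtrsim\varphi$ for every singular admissible problem over $S$. A rate is *sharp* if $\Lambda\asymp\varphi$ for some such problem.

Let $Z$ be the closed linear span of $S$, and let $\operatorname{ri}S$ be the interior of $S$ in $Z$. If $e\in\operatorname{ri}S$, there is $\beta>0$ such that

$$\|\lambda|_Z\|\le\beta\lambda(e)\qquad(\lambda\in S^\oplus).\tag{2.1}$$

A *system* is a pair $(A,u)$ with $A:\mathbb R^n\to Y$ linear and $u\in\mathbb R^n$. It stands for the equations $A^*\lambda=u$. It is *inconsistent* if $u\notin A^*(S^\oplus)$. It is an *asymptote* if it is inconsistent and $u\in\operatorname{cl}A^*(S^\oplus)$. Put

$$\Delta(R)=\min\{\|A^*\lambda-u\|:\lambda\in S^\oplus,\ \|\lambda\|\le R\}.$$

The minimum exists by weak\* compactness. It is continuous in $(A,u,R)$ and nonincreasing in $R$. For $t>0$ there is therefore a unique number $\Phi(t)\ge0$ with

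$$\Delta(\Phi(t))^2=t\,\Phi(t).$$

We call $\Phi$ the *profile* of the system. For $R>0$,

$$\Phi(t)\ge R\iff\Delta(R)^2\ge tR.\tag{2.2}$$

The following properties are immediate.

(P1) A consistent system has a bounded profile. For an inconsistent system, $\Phi(t)\to\infty$ and $t\Phi(t)\to\inf_R\Delta(R)^2$. Thus $t\Phi(t)\to0$ for an asymptote, and $\Phi\asymp1/t$ for any other inconsistent system.

(P2) For an inconsistent system and $\kappa\geq0$, the estimate $\Delta(R)\gtrsim R^{-\kappa}$ implies $\Phi(t)\gtrsim t^{-1/(2\kappa+1)}$. The same holds with $\lesssim$.

(P3) If two systems satisfy $\Delta_1\le c\Delta_2$ with $c\ge1$, then $\Phi_1\le c^2\Phi_2$.

## 3. Multipliers and asymptotes

Each asymptote gives rise to singular problems.

**Lemma 3.1.** *Let $(A,u)$ be an asymptote and let $e\in S$. Put*

$$X=C=\mathbb R^n,\qquad g(z)=Az+\tfrac12\|z\|^2e,\qquad x=u.\tag{3.1}$$

*This problem is admissible and singular, and $x_0=0$. For $\lambda\in S^\oplus$, the set $\partial_t(\lambda g)(0)$ is the closed ball with centre $A^*\lambda$ and radius $\sqrt{2t\lambda(e)}$.*

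**Proof.** The map $g$ is $S$-convex, and $0\in K$. If $z\in K$, then $-Az\in S$. Hence $\langle A^*\lambda,z\rangle\le0$ for all $\lambda\in S^\oplus$, and so $\langle u,z\rangle\le0$. Thus $P_K(u)=0$.

Maximizing $\langle v-A^*\lambda,z\rangle-\frac12\lambda(e)\|z\|^2$ over $z$ gives the formula for $\partial_t(\lambda g)(0)$. A $0$-certificate would have $y^*=0$ and $A^*\lambda=u$, which is impossible. Admissibility is clear. □

**Lemma 3.2.** *If $e\in\operatorname{ri}S$ and $(A,u)$ is an asymptote, then some $\mu\in S^\oplus$ satisfies $A^*\mu=0$ and $\mu(e)=1$.*

**Proof.** Choose $\lambda_k\in S^\oplus$ with $A^*\lambda_k\to u$. Write $W:=Z+A(\mathbb R^n)=Z\oplus F$ with $F\subset A(\mathbb R^n)$. The restrictions $\lambda_k|_F$ are bounded, so (2.1) gives

$$\|\lambda_k|_W\|\le c(1+\lambda_k(e)).$$

Replace $\lambda_k$ by a norm-preserving extension of $\lambda_k|_W$. This extension still belongs to $S^\oplus$ and has the same image under $A^*$.

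If $\lambda_k(e)$ had a bounded subsequence, a weak\* cluster point would solve the system. Hence $\lambda_k(e)\to\infty$, and any weak\* cluster point of $\lambda_k/\lambda_k(e)$ serves as $\mu$. □

The next theorem reduces the question of rates to one about the cone alone.

**Theorem 3.1.**

(1) *For every singular admissible problem over $S$, there is an inconsistent system whose profile satisfies $\Lambda\gtrsim\Phi$. In particular, $\Lambda(t)\to\infty$.*

(2) *If $e\in\operatorname{ri}S$ and $(A,u)$ is an asymptote with profile $\Phi$, then problem (3.1) satisfies $\Lambda\lesssim\Phi$.*

**Proof.** (1) Translate so that $x_0=0$. Let $X_0$ be a finite-dimensional subspace containing $x$, $N$ and the range of $G^*$. Since $N$ is finitely generated, there are $v_1,\dots,v_p\in X_0$ with

$$N=\{a\in X_0:\langle a,v_j\rangle\le0,\ j=1,\dots,p\}.$$

In particular, $v_j\in N^\ominus$. Consider the inequalities

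$$\ell_0(\lambda):=-\lambda(g(0))\le0,\qquad \ell_j(\lambda):=\langle x,v_j\rangle-\lambda(Gv_j)\le0\quad(1\le j\le p).\tag{3.2}$$

They have no solution in $S^\oplus$, because a solution would give the $0$-certificate $(\lambda,G^*\lambda,x-G^*\lambda)$.

Let $t$ be small and let $R>\max\{1,\Lambda(t)\}$. Take a $t$-certificate with $\|\lambda\|\le R$. Adding the two subgradient inequalities gives

$$\langle x,z\rangle\le\lambda(g(z)-g(0))+3t\qquad(z\in C,\ \|z\|\le1).$$

Put $s=\sqrt{t/R}\le\sqrt t$ and $z=P_C(sv_j)$. By (A2), $z=sv_j+O(s^2)$. Then (A1) yields

$$s\,\ell_j(\lambda)\le3t+c_0Rs^2=(3+c_0)t,$$

with $c_0$ independent of $t$ and $R$. Also $\ell_0(\lambda)\le t$. Thus $\lambda$ violates each relation in (3.2) by at most $c\sqrt{tR}$, where $c=3+c_0$.

Call a finite list of weak\* continuous affine equations and inequalities *good* if it has the following two properties.

- It has no solution in $S^\oplus$.
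- There is $R_0$ such that, for small $t$ and all $R>\max\{R_0,\Lambda(t)\}$, some $\lambda\in S^\oplus$ with $\|\lambda\|\le R$ violates each relation by at most $c\sqrt{tR}$.

We have shown that (3.2) is good. We now remove its inequalities one at a time.

Let $\ell\le0$ belong to a good list. If the other relations have no common solution in $S^\oplus$, delete $\ell\le0$. Otherwise let $\bar\lambda\in S^\oplus$ solve them, so that $\ell(\bar\lambda)>0$. Replace $\ell\le0$ by $\ell=0$, and increase $R_0$ to at least $\|\bar\lambda\|$.

The new list still has no solution. If an approximate solution $\lambda$ has $\ell(\lambda)\ge0$, keep it. If $\ell(\lambda)<0$, move it to the point of the segment $[\lambda,\bar\lambda]$ where $\ell=0$. Its norm remains at most $R$. The other violations do not increase, because they are nonnegative convex functions vanishing at $\bar\lambda$. So the new list is good.

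We end with an inconsistent system and a constant $c_1\ge1$ such that

$$\Delta(R)^2\le c_1tR\qquad\text{for small }t\text{ and }R>\max\{R_0,\Lambda(t)\}.$$

Since $\Delta(c_1R)\le\Delta(R)$, this gives $\Phi(t)\le c_1R$. Hence $\Phi(t)\le c_1\max\{R_0,\Lambda(t)\}$. As $\Phi(t)\to\infty$, assertion (1) follows.

(2) Put $R=\Phi(t)$, let $\lambda$ attain $\Delta(R)=\sqrt{tR}$, and take $\mu$ from Lemma 3.2. The functional $\lambda'=\lambda+R\mu$ satisfies $\lambda'(e)\ge R$ and $\|A^*\lambda'-u\|=\sqrt{tR}$. By Lemma 3.1, $(\lambda',u,0)$ is a $t$-certificate. Hence $\Lambda(t)\le(1+\|\mu\|)\Phi(t)$. □

## 4. Existence of a rate

We start with a gliding hump construction of slowly growing multipliers.

**Lemma 4.1.** *Let $W$ be a closed subspace of $Y$ and let $y_1,\dots,y_m\in W$. Suppose that*

(i) *every $\lambda\in S^\oplus$ that vanishes at $y_1,\dots,y_m$ vanishes on $W$;*

(ii) *some bounded sequence $(\mu_k)$ in $S^\oplus$ tends to $0$ pointwise on $W$ and has $\inf_k\|\mu_k|_W\|>0$.*

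*Then, for every gauge $\varphi$, there is a singular problem with $X=C=\mathbb R^{m+1}$ and $g$ linear such that $\Lambda(t)\le\varphi(t)$ for all small $t$.*

**Proof.** After rescaling, $\|\mu_k|_W\|=1$ and $\|\mu_k\|\le L$. Choose $t_k\downarrow0$ such that $\varphi\ge4^{k+1}L$ on $(0,t_k]$. Passing inductively to a subsequence of $(\mu_k)$, choose unit vectors $d_k\in W$ so that

$$\sum_{i=1}^m|\mu_k(y_i)|\le4^{-k-1}t_{k+1},\qquad \Big|\mu_k\Big(\sum_{j<k}4^{-j}d_j\Big)\Big|\le\frac{4^{-k}}6,\qquad \mu_k(d_k)\ge\frac34.$$

For $d=\sum_j4^{-j}d_j\in W$ we obtain

$$\mu_k(d)\ge4^{-k}\left(\tfrac34-\tfrac16-\tfrac13\right)=4^{-k-1}.$$

Let $Az=\sum_{i\le m}z_iy_i+z_{m+1}d$ and $u=(0,\dots,0,1)$. This system is inconsistent by (i). The functionals $\lambda_k=\mu_k/\mu_k(d)$ satisfy

$$\|\lambda_k\|\le4^{k+1}L,\qquad\|A^*\lambda_k-u\|\le t_{k+1}.$$

So $(A,u)$ is an asymptote, and we may take problem (3.1) with $e=0$. For $t_{k+1}\le t\le t_k$, the triple $(\lambda_k,A^*\lambda_k,0)$ is a $t$-certificate with $\|\lambda_k\|\le\varphi(t)$. □

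Recall that $S$ is *normal* if there is $c$ such that $\|a\|\le c\|a+b\|$ for all $a,b\in S$. Krein's theorem then gives $Y^*=S^\oplus-S^\oplus$. A Banach space is *Asplund* if each of its separable subspaces has a separable dual.

We use two classical facts about a nonempty weak\* compact convex set $B$ in the dual of a separable Banach space $V$.

- Some $h\in V$ attains its maximum over $B$ at exactly one point. This is Mazur's differentiability theorem applied to the support function of $B$; see [3].
- Suppose that $B_0\subset B$ is norm separable and that every $y\in V$ attains its maximum over $B$ at a point of $B_0$. Then $B$ is the norm closed convex hull of $B_0$ (Rodé [14]; see also [4]).

**Theorem 4.1.** *Suppose that one of the following holds:*

(a) *$\operatorname{ri}S=\emptyset$;*

(b) *$S$ is normal and its closed span $Z$ is not Asplund;*

(c) *$S$ is the positive cone of an infinite-dimensional Banach lattice $Y$.*

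*Then, for every gauge $\varphi$, there is a singular problem with $g$ linear and $X=C=\mathbb R^n$ such that $\Lambda(t)\le\varphi(t)$ for all small $t$. Here $n=2$ in cases (a) and (c), and $n\le3$ in case (b). In particular, $S$ has no rate.*

**Proof.** We verify the hypotheses of Lemma 4.1. The last assertion then follows by applying the first to $\sqrt\varphi$.

(a) We construct increasing finite sets $F_k\subset S$, starting with $F_1=\{0\}$. Let $b_k$ be the sum of the elements of $F_k$. Since $b_k\notin\operatorname{ri}S$, some point of $Z\setminus S$ lies within $1/k$ of $b_k$. Separate that point from $S$ in $Z$, and extend the separating functional to $Y$. This gives $\mu_k\in S^\oplus$ with

$$\|\mu_k\|=\|\mu_k|_Z\|=1,\qquad\mu_k(b_k)\le1/k.$$

Choose $s,s'\in S$ with $\|s-s'\|\le1$ and $\mu_k(s-s')\ge1/2$, and put $F_{k+1}=F_k\cup\{s,s'\}$.

Let $W$ be the closed span of $\bigcup_kF_k$. We have $0\le\mu_k\le1/k$ on $F_k$ and $\|\mu_k|_W\|\ge1/2$, so (ii) holds. Let $y_1$ be the sum of an absolutely convergent series in which every element of $\bigcup_kF_k$ occurs with a positive coefficient. Then (i) holds with $m=1$.

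(b) By (a), we may assume that there is $e\in\operatorname{ri}S$. Choose a separable closed subspace $V\subset Z$ that contains $e$ and has a nonseparable dual. Put

$$B=\{\lambda|_V:\lambda\in S^\oplus,\ \lambda(e)=1\}.$$

By (2.1) and the Hahn–Banach theorem, every member of $B$ has an extension in $S^\oplus$ of norm at most $\beta$. Thus $B$ is convex and weak\* compact, and it is weak\* metrizable because $V$ is separable. By normality and (2.1), $B$ spans $V^*$. Hence $B$ is not norm separable.

Let $B_0$ be the set of points at which the identity map of $B$ is weak\*-to-norm continuous. The two topologies agree on $B_0$, so $B_0$ is norm separable. By Rodé's theorem, there is $y\in V$ whose set $F$ of maximizers over $B$ misses $B_0$. By Mazur's theorem, some $h\in V$ has a unique maximizer $\nu$ over $F$. Set

$$W=\ker\nu\subset V,\qquad y_1=y-\nu(y)e,\qquad y_2=h-\nu(h)e.$$

Suppose that $\lambda\in S^\oplus$ vanishes at $y_1$ and $y_2$. If $\lambda(e)=0$, then $\lambda|_V=0$ by (2.1). Otherwise $\lambda|_V/\lambda(e)$ belongs to $F$ and maximizes $h$ there, so it equals $\nu$. This proves (i).

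Since $\nu\notin B_0$, there are $\nu_k\in B$ converging weak\* to $\nu$ with $\inf_k\|\nu_k-\nu\|>0$. We have $(\nu_k-\nu)(e)=0$ and $V=W\oplus\mathbb Re$, so $\inf_k\|\nu_k|_W\|>0$. Extensions of the $\nu_k$ in $S^\oplus$ of norm at most $\beta$ satisfy (ii).

(c) An infinite-dimensional Banach lattice contains a sequence of pairwise disjoint positive unit vectors $f_k$. Let $W$ be their closed span and put $y_1=\sum_k2^{-k}f_k$. Then (i) holds.

On the linear span of these vectors, the $k$th coordinate functional is dominated by the sublinear function $y\mapsto\|y^+\|$. A dominated extension $\mu_k$ to $Y$ is positive and has norm one. These extensions satisfy (ii). □

A rate can fail to exist even when $Y$ is finite-dimensional. In that case there is an exact criterion.

**Theorem 4.2.** *Let $\dim Y<\infty$. The following assertions are equivalent:*

(1) *$S$ has a rate;*

(2) *for every $n$, the set of inconsistent systems $(A,u)$ with $u\in\mathbb R^n$ is σ-compact.*

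**Proof.** (1) ⇒ (2). Let $\varphi$ be a rate. We may assume that $\varphi(t)\le1/t$. By Theorem 3.1(2) and (P1), a system is inconsistent if and only if, for some positive integer $k$,

$$\Phi(t)\ge\varphi(t)/k\qquad(0<t<1/k).$$

By (2.2), this condition defines a closed set of systems for each $k$. Closed subsets of a finite-dimensional space are σ-compact.

(2) ⇒ (1). On a compact set of inconsistent systems, $\Delta(R)$ has a positive minimum for each $R$. By (2.2), the profiles tend to infinity uniformly on that set.

Cover all inconsistent systems by compact sets $\mathcal K_1,\mathcal K_2,\dots$ of such systems. Choose $t_k\downarrow0$ so that $\Phi(t)\ge k$ for $t\le t_k$ and all systems in $\mathcal K_1\cup\dots\cup\mathcal K_k$. Take a gauge $\varphi$ equal to $k$ on $(t_{k+1},t_k]$. Every inconsistent system has $\Phi\ge\varphi$ near $0$, and Theorem 3.1(1) applies. □

In dimension three the criterion becomes geometric. Let $Q\subset\mathbb R^2$ be compact and convex with nonempty interior, and put

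$$S_Q=\{s(1,p):s\ge0,\ p\in Q\},\qquad T(p)=\operatorname{cl}\operatorname{cone}(Q-p).$$

The members of $S_Q^\oplus$ correspond to the affine functions that are nonnegative on $Q$. For $p\in Q$ and $v\in\mathbb R^2$, let $\Sigma(p,v)$ be the system

$$\lambda(1,p)=0,\qquad\lambda(0,v)=-1.$$

By the bipolar theorem, $\Sigma(p,v)$ is inconsistent exactly when $v\in T(p)$.

**Lemma 4.2.** *Every asymptote for $S_Q$ has, up to bounded factors, the same profile as a system $\Sigma(p,v)$ with $p\in\partial Q$ and $v\in T(p)\setminus\operatorname{cone}(Q-p)$.*

**Proof.** Let $(A,u)$ be an asymptote and let $F$ be the range of $A$. The range of $A^*$ is closed, so $u=A^*\bar\lambda$ for some $\bar\lambda$. The quantities $\|A^*\lambda-u\|$ and $\|(\lambda-\bar\lambda)|_F\|$ are within constant factors of each other.

Thus $\bar\lambda|_F$ lies in the closure of the convex cone $\Gamma=S_Q^\oplus|_F$, but not in $\Gamma$. This cone is closed if $\dim F\le1$ or $\dim F=3$. So $\dim F=2$.

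A supporting line of $\operatorname{cl}\Gamma$ at $\bar\lambda|_F$ gives a nonzero $b\in F\cap S_Q$ with $\bar\lambda(b)=0$. Scale it so that $b=(1,p)$. Choose $d\in F$ with $\bar\lambda(d)=-1$, and subtract a multiple of $b$ to get $d=(0,v)$. Since $b,d$ is a basis of $F$, (P3) shows that $\Sigma(p,v)$ is an asymptote with a comparable profile. In particular, $v\in T(p)$.

If $p+\eta v\in Q$ for some $\eta>0$, then $\lambda(b)+\eta\lambda(d)\ge0$ on $S_Q^\oplus$, and $\Sigma(p,v)$ would not be an asymptote. Hence $v\notin\operatorname{cone}(Q-p)$, which also gives $p\in\partial Q$. □

A *corner* of $Q$ is a boundary point with more than one supporting line. There are at most countably many corners. A set is *scattered* if each of its nonempty subsets has an isolated point. Every scattered subset of the plane is a $G_\delta$ set [10].

**Theorem 4.3.** *The cone $S_Q$ has a rate if and only if the set $\Omega$ of corners of $Q$ is scattered.*

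**Proof.** Put $\mathcal T=\{(p,v):p\in\partial Q,\ v\in T(p)\}$.

Suppose that $\Omega$ is scattered. Then $\partial Q$ is a countable union of compact sets, each of which is a single corner or contains no corner. On a set of the second kind, the outer unit normal $n(p)$ is continuous and $T(p)=\{v:\langle n(p),v\rangle\le0\}$. Hence $\mathcal T$ is σ-compact.

The diagonal argument in Theorem 4.2 gives a gauge $\varphi$ that lies, near $0$, below the profile of each $\Sigma(p,v)$ with $(p,v)\in\mathcal T$. By Lemma 4.2, (P1) and Theorem 3.1(1), the gauge $\min\{\varphi(t),1/t\}$ is a rate.

Conversely, suppose that $S_Q$ has a rate. By Theorem 4.2, $\mathcal T$ is the union of an increasing sequence of closed sets $\mathcal T_k$. The sets

$$H_k=\{p\in\partial Q:(p,v),(p,-v)\in\mathcal T_k\text{ for some unit vector }v\}$$

are closed. Their union is $\partial Q\setminus\Omega$, because $T(p)$ contains a line exactly when $p$ is not a corner.

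Assume that some nonempty $\Omega_0\subset\Omega$ has no isolated point. Then $\Pi=\operatorname{cl}\Omega_0$ is compact and perfect. Each $H_k\cap\Pi$ misses $\Omega_0$, so it is nowhere dense in $\Pi$. These sets and the countably many points of $\Omega\cap\Pi$ cover $\Pi$. This contradicts Baire's theorem. □

**Example 4.1.** Let $(r_k)$ enumerate the rationals in $(0,1)$, and let

$$Q=\Big\{(\xi,\eta):0\le\xi\le1,\ \sum_{k\ge1}2^{-k}|\xi-r_k|\le\eta\le2\Big\}.$$

The corners are dense in the lower boundary of $Q$. Hence the three-dimensional cone $S_Q$ has no rate.

## 5. Sharp rates

We first identify the cones for which multipliers of order $1/t$ cannot be avoided.

**Theorem 5.1.** *For a closed convex cone $S$ in a Banach space, the following assertions are equivalent:*

(1) *$1/t$ is a rate for $S$;*

(2) *no singular problem over $S$ with $X=C=\mathbb R^2$ and $g$ a polynomial map of degree at most two has $t\Lambda(t)\to0$;*

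(3) *$S+\mathbb Rb$ is closed for every $b\in S$.*

*If they hold and $S$ is not a subspace, then the rate $1/t$ is sharp.*

**Proof.** The implication (1) ⇒ (2) is clear.

(2) ⇒ (3). By Theorem 4.1(a) with $\varphi(t)=t^{-1/2}$, we have $\operatorname{ri}S\ne\emptyset$. Suppose that $b\in S$ and $d\in\operatorname{cl}(S+\mathbb Rb)\setminus(S+\mathbb Rb)$. Consider the system

$$\lambda(b)=0,\qquad\lambda(d)=-1.$$

It is inconsistent, because a member of $S^\oplus$ that vanishes at $b$ is nonnegative at $d$.

For each positive integer $k$ we have $d+kb\notin S$, so some $\lambda_k\in S^\oplus$ has $\lambda_k(d+kb)<0$. Normalizing gives $\lambda_k(d)=-1$ and $0\le\lambda_k(b)<1/k$. The system is therefore an asymptote. Theorem 3.1(2) and (P1) now contradict (2).

(3) ⇒ (1). By Theorem 3.1(1) and (P1), it suffices to show that there is no asymptote. Suppose that $(A,u)$ is one, and put $H=A^{-1}(S)$. Then $\langle u,\cdot\rangle\ge0$ on $H$.

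Choose $z_0$ in the relative interior of $H\cap u^\perp$. The cone $T=S+\mathbb RAz_0$ is closed by (3). Since $T^\oplus\subset S^\oplus$, we have $u\notin A^*(T^\oplus)$. Proper separation in $\mathbb R^n$ gives $z$ such that

$$\lambda(Az)\ge0\ge\langle u,z\rangle\quad\text{for all }\lambda\in T^\oplus,\qquad \lambda(Az)>\langle u,z\rangle\quad\text{for some }\lambda\in T^\oplus.\tag{5.1}$$

As $T$ is closed, $Az\in T$. Thus $z=h+sz_0$ with $h\in H$ and $s\in\mathbb R$. Now $0\le\langle u,h\rangle=\langle u,z\rangle\le0$, so $h\in H\cap u^\perp$.

By the choice of $z_0$, we have $z_0-\eta h\in H$ for some $\eta>0$. Hence $-Ah\in T$, and so $-Az\in T$. Therefore $\lambda(Az)=0=\langle u,z\rangle$ for all $\lambda\in T^\oplus$, contrary to (5.1).

For sharpness, choose $e\in S\setminus(-S)$ and $\mu\in S^\oplus$ with $\mu(e)=1$. Take $X=C=\mathbb R$, $g(z)=z^2e/2$ and $x=1$. Then $K=\{0\}$, the problem is singular, and $(\mu/(2t),1,0)$ is a $t$-certificate. □

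In finite dimensions, (3) is equivalent to polyhedrality [8,13]. In infinite dimensions it also holds, for example, for $\{(s,y)\in\mathbb R\times c_0:\|y\|_\infty\le s\}$. Indeed, near each of its nonzero points this cone is described by finitely many linear inequalities.

The certificates in [7, Example 4.1] have $y^*=0$, so they also serve for $C=\mathbb R^2$. That problem is singular and admissible. Theorem 5.1 shows that no singular admissible problem over a polyhedral cone has multipliers of smaller order.

**Theorem 5.2.** *Let $S$ be the cone of positive semidefinite matrices in the space of real symmetric $r\times r$ matrices. Then $t^{-1/(2^r-1)}$ is a sharp rate for $S$.*

**Proof.** Theorem 5.1 covers $r=1$. Let $r\ge2$, put $m=2^{r-1}$, and identify $S^\oplus$ with $S$. Sturm's error bound [15, Section 3] states that, for every linear subspace $V$, there is $c$ with

$$\operatorname{dist}(\mu,V\cap S)\le c\operatorname{dist}(\mu,V)^{1/m}\qquad(\mu\in S,\ \|\mu\|\le1).$$

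Let $(A,u)$ be an asymptote and take $V=\{\mu:A^*\mu\in\mathbb Ru\}$. Inconsistency gives $u\ne0$ and $\langle A^*\mu,u\rangle\le0$ on $V\cap S$. Let $\lambda$ attain $\Delta(R)$. For large $R$,

$$\langle A^*(\lambda/R),u\rangle\ge\frac{\|u\|^2}{2R},\qquad\operatorname{dist}(\lambda/R,V)\lesssim\frac{\Delta(R)}R.$$

It follows that

$$\frac1R\lesssim\operatorname{dist}(\lambda/R,V\cap S)\lesssim\Big(\frac{\Delta(R)}R\Big)^{1/m},$$

and so $\Delta(R)\gtrsim R^{1-m}$. By (P1), (P2) and Theorem 3.1(1), $t^{-1/(2m-1)}$ is a rate.

For sharpness, we use an inhomogeneous form of Sturm's example:

$$\lambda_{11}=0,\qquad\lambda_{ii}=\lambda_{i-1,r}\quad(2\le i\le r-1),\qquad\lambda_{r-1,r}=1.$$

In a positive semidefinite solution, rows $1,\dots,r-1$ would vanish one after another, contradicting the last equation. So the system is inconsistent.

For $R\ge1$, put $v_r=1$ and $v_i=R^{-2^{r-1-i}}$ for $i<r$. The matrix $Rvv^{\mathsf T}$ has norm $O(R)$. It satisfies every equation but the first, which it violates by $R^{1-m}$. Hence the system is an asymptote with $\Delta(R)\lesssim R^{1-m}$. Now apply (P2) and Theorem 3.1(2). □

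The next result covers Lorentz cones of any dimension, including infinite-dimensional ones. Error bounds for the finite-dimensional $\ell_q$-cones are given in [11].

**Theorem 5.3.** *Let $E$ be a Banach space and let $S=\{(s,y)\in\mathbb R\times E:\|y\|\le s\}$. Suppose that, for some $m\ge2$ and $c>0$,*

$$\|(f+h)/2\|\le1-c\|f-h\|^m\qquad(f,h\in E^*,\ \|f\|,\|h\|\le1).\tag{5.2}$$

*Then $t^{-1/(2m-1)}$ is a rate for $S$. If $1<q\le2$ and $E$ is $\ell_q$, or $\ell_q^n$ with $n\ge2$, then $t^{-(q-1)/(q+1)}$ is a sharp rate.*

**Proof.** Here $S^\oplus=\{(a,h):\|h\|\le a\}$. Let $(A,u)$ be an asymptote. Lemma 3.2 with $e=(1,0)$ gives $\mu=(1,f)\in S^\oplus$ with $A^*\mu=0$.

For large $R$, let $\lambda$ attain $\Delta(R)\le\|u\|/2$. Write $\lambda=a(1,h)$ with $0<a\lesssim R$ and $\|h\|\le1$. Since $\|A^*(\lambda-a\mu)\|\ge\|u\|/2$, we have $a\|h-f\|\gtrsim1$. By (5.2),

$$2a-a\|f+h\|\ge2ca\|f-h\|^m\gtrsim a^{1-m}\gtrsim R^{1-m}.$$

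Thus $S^\oplus$ contains a ball about $\lambda+a\mu$ of radius $\gtrsim R^{1-m}$.

The vector $u-A^*\lambda$ lies in the finite-dimensional range of $A^*$. So it equals $A^*\nu$ for some $\nu$ with $\|\nu\|\lesssim\Delta(R)$. By inconsistency, $\lambda+a\mu+\nu\notin S^\oplus$. Hence $\Delta(R)\gtrsim R^{1-m}$, and the rate follows as in Theorem 5.2.

For the $\ell_q$ spaces, Clarkson's inequality gives (5.2) with $m=q/(q-1)$, and then $2m-1=(q+1)/(q-1)$. Writing $\lambda=(a,h)$, consider the inconsistent system

$$a-h_1=0,\qquad h_2=1.$$

The choice $h=(R,1,0,\dots)$ and $a=(R^m+1)^{1/m}$ has norm $O(R)$ and error at most $R^{1-m}$. Sharpness follows from (P2) and Theorem 3.1(2). □

The following example shows that all exponents between $0$ and $1$ occur in dimension three.

**Example 5.1.** Let $q>1$, and let $Q$ be the convex hull of the origin and the points $(2^{-j},2^{-jq})$, $j\ge0$. Away from the origin, $Q$ is locally a polygon. So the only systems arising in Lemma 4.2 are $\Sigma(0,(s,0))$ with $s>0$. For $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, such a system reads

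$$\lambda_0=0,\qquad s\lambda_1=-1.$$

The choice $\lambda_1=-1/s$, $\lambda_2=R$ and $\lambda_0=\max_{\xi\ge0}(\xi/s-R\xi^q)$ lies in $S_Q^\oplus$. It shows that $\Delta(R)\lesssim R^{-1/(q-1)}$.

Conversely, let $\lambda\in S_Q^\oplus$ have Euclidean norm at most $R$ and error at most $1/2$. Then $\lambda_1\le-1/(2s)$, and so

$$\lambda_0\ge\max_{j\ge0}\Big(\frac{2^{-j}}{2s}-R\,2^{-jq}\Big)\gtrsim R^{-1/(q-1)}.$$

For the last estimate, take the least $j$ with $R\,2^{-j(q-1)}\le1/(4s)$.

Thus $\Delta(R)\asymp R^{-1/(q-1)}$. By Lemma 4.2, (P1), (P2) and Theorem 3.1, $t^{-(q-1)/(q+1)}$ is a sharp rate for $S_Q$. As $q$ ranges over $(1,\infty)$, the exponent ranges over $(0,1)$.

Finally, the implication (3) ⇒ (1) of Theorem 5.1 fails if either quadratic estimate or the finite-rank assumption is omitted from Definition 2.2.

**Example 5.2.** Let $1<q<2$, and note that $\xi-t^{1-q}|\xi|^q\le t$ for all real $\xi$. Each of the following problems is singular, has $K=\{0\}$, and uses a cone satisfying (3).

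(i) Let $X=C=\mathbb R$, $S=\mathbb R_+$, $g(z)=|z|^q$ and $x=1$. Then $(t^{1-q},1,0)$ is a $t$-certificate.

(ii) Let $X=\mathbb R^2$, $C=\{z:z_2\ge|z_1|^q\}$, $S=\mathbb R_+$, $g(z)=z_2$ and $x=(1,0)$. With $\lambda=t^{1-q}$, the triple $(\lambda,(0,\lambda),(1,-\lambda))$ is a $t$-certificate.

(iii) Let $X=C=Y=\ell_2$, $S=\{0\}$, $g(z)=(2^{-k}z_k)_k$ and $x=(2^{-k})_k$. The multipliers $(1,\dots,1,0,\dots)$ give $\Lambda(t)\lesssim\sqrt{\log(1/t)}$.

In all three cases $t\Lambda(t)\to0$.

**Remark 5.1.** For infinite-dimensional cones, Theorem 4.1 gives obstructions to the existence of a rate, while Theorems 5.1 and 5.3 give sufficient conditions. We have not obtained a characterization of all infinite-dimensional cones that have some rate.

## References

[1] J.M. Borwein, G. Li, L. Yao, Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets, SIAM J. Optim. 24 (2014) 498–527.

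[2] R.I. Boţ, E.R. Csetnek, G. Wanka, Sequential optimality conditions in convex programming via perturbation approach, J. Convex Anal. 15 (2008) 149–164.

[3] M. Fabian, P. Habala, P. Hájek, V. Montesinos, V. Zizler, Banach Space Theory, Springer, New York, 2011.

[4] G. Godefroy, Boundaries of a convex set and interpolation sets, Math. Ann. 277 (1987) 173–184.

[5] H. Im, W.L. Jung, D. Torregrosa-Belén, H. Wolkowicz, Projection, degeneracy, and singularity degree for spectrahedra, arXiv:2407.06408.

[6] V. Jeyakumar, G.M. Lee, N. Dinh, New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs, SIAM J. Optim. 14 (2003) 534–547.

[7] V. Jeyakumar, H. Mohebi, Limiting ε-subgradient characterizations of constrained best approximation, J. Approx. Theory 135 (2005) 145–159.

[8] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

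[9] V. Klee, Asymptotes and projections of convex sets, Math. Scand. 8 (1960) 356–362.

[10] K. Kuratowski, Topology, vol. I, Academic Press, New York, 1966.

[11] S.B. Lindstrom, B.F. Lourenço, T.K. Pong, Optimal error bounds in the absence of constraint qualifications with applications to the $p$-cones and beyond, arXiv:2109.11729.

[12] M. Liu, G. Pataki, Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming, arXiv:1507.00290.

[13] H. Mirkil, New characterizations of polyhedral cones, Canad. J. Math. 9 (1957) 1–4.

[14] G. Rodé, Superkonvexität und schwache Kompaktheit, Arch. Math. 36 (1981) 62–72.

[15] J.F. Sturm, Error bounds for linear matrix inequalities, SIAM J. Optim. 10 (2000) 1228–1248.

[16] L. Thibault, Sequential convex subdifferential calculus and sequential Lagrange multipliers, SIAM J. Control Optim. 35 (1997) 1434–1444.

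[17] Error bound for convex inequality systems via error-bound residual functions, preprint, 2026, arXiv:2612.36997.
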